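\documentclass[aps,prl,amsmath,amssymb,twocolumn]{revtex4}

\newcommand{\Tr}{{\rm Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1 \rangle}
\newcommand{\cum}[1]{\langle\!\langle #1 \rangle\!\rangle}

\begin{document}

\title{Phase transitions of bipartite entanglement without the Coulomb gas}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of the large-dimension formulas of Facchi,
Marzolino, Parisi, Pascazio and Scardicchio for the purity of a random
bipartite state. In bidiagonal form the purity is the energy of a
nearest-neighbor chain. For a balanced bipartition at inverse temperature
$\beta\geq0$, a convex minimization in two real variables yields the
spectrum, the free energy and the transition at $\beta=2$. One integration
by parts yields every cumulant to leading order, for any finite limiting
ratio of the dimensions. The critical point $\beta=-2/27$ is obtained as a
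singularity of the analytic continuation of the balanced solution.
\end{abstract}

\maketitle

How much entanglement does a random pure state carry, and how rare are the
exceptions? Facchi \emph{et al.}\ \cite{FMPPS} addressed both questions by
treating the purity of a subsystem as an energy. They found the limiting
spectrum, the free energy, the cumulants and two critical temperatures.

Their derivation and its later versions \cite{DFPPS,NMV} regard the
eigenvalues as a Coulomb gas. One passes to a continuum of charges, solves a
singular integral equation by an ansatz or by Tricomi's formula, selects one
of its solutions, and evaluates a logarithmic energy. The last step can be
avoided by integrating the mean energy \cite{CFV}, as we also shall.
Stieltjes' method gives a short route to the most probable spectrum at
infinite temperature and in the semicircle phase \cite{CFFP}. To turn the
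Coulomb gas calculation into a proof one must add a large deviation estimate
at fixed trace. One must also justify differentiating the large-$N$ limit at
$\beta=0$, although this limit is infinite for every $\beta<0$.

This Letter gives a complete proof that needs neither the joint law of the
eigenvalues nor the solution of an integral equation. We quote only the
bidiagonal form of a Gaussian matrix, the Hoffman--Wielandt inequality and
Lagrange inversion. The closest earlier work in method is that of
Krishnapur, Rider and Vir\'ag \cite{KRV} and Rider and Waters \cite{RW}, who
minimize the energy of tridiagonal and bidiagonal models locally. The
convexity assumed in \cite{RW} would confine us to $\beta<8/27$. Our main
observation is that each bond of the chain is convex for all $\beta>0$, once
it is described by the sum and the geometric mean of its two variables. The
transition at $\beta=2$ then comes from the inequality between the
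arithmetic and geometric means.

Let $\psi$ be a Haar-distributed unit vector in
$\mathbb{C}^N\otimes\mathbb{C}^M$, $N\leq M$. Let $\rho_A$ be its reduced
state on $\mathbb{C}^N$, with purity $\pi_{AB}=\Tr\rho_A^2$. Put
$U=N\pi_{AB}$ and
\begin{equation}
Z=\E\,e^{-\beta N^2U},\qquad
\avg{g}_\beta=Z^{-1}\,\E\big[g\,e^{-\beta N^2U}\big].
\end{equation}
The Haar cumulants of the purity are denoted by $\cum{\pi_{AB}^n}$. Set
$\beta_-=-2/27$ and $\beta_+=2$. For $\beta\geq\beta_-$ let $x$ be the root
in $(0,3/2]$ of
\begin{equation}
\label{cubic}
x+2\beta x^3=1 .
\end{equation}
Since $d\beta/dx=(2x-3)/(2x^4)$, this root is unique and decreasing. It
equals $3/2$, $1$, $1/2$ at $\beta_-$, $0$, $\beta_+$. For
$\beta_-\leq\beta\leq\beta_+$ define
\begin{gather}
\varrho_\beta(\lambda)=\frac1\pi\Big(\beta\lambda+\frac{2x-1}{2x^2}\Big)
\sqrt{\frac{4x-\lambda}{\lambda}},\nonumber\\
u=x(3-x),\qquad f=\frac94\Big(\frac1x-1\Big)^2-\log x,
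\label{high}
\end{gather}
and for $\beta\geq\beta_+$ define
\begin{gather}
\varrho_\beta(\lambda)=\frac\beta\pi\sqrt{\frac2\beta-(\lambda-1)^2},
\nonumber\\
u=1+\frac1{2\beta},\qquad f=\beta+\frac14+\frac12\log2\beta .
\label{low}
\end{gather}
Throughout, $\lambda>0$ and square roots of negative numbers in densities
are read as zero. The two definitions agree at $\beta_+$, and they satisfy
$f(0)=0$, $f'=u$. The edge $a$ of \cite{FMPPS} is $4x$ in (\ref{high}).
Our $f$ is their $\beta F/N^2$ up to an additive constant. (Their printed
expressions equal $f-1/2$ below $\beta_+$ and $f+1/2$ above; in
\cite{DFPPS} both read $f+1/2$.)

The theorem to be proved has four parts. All limits are for $N\to\infty$.

(a) \emph{Let $M=N$ and fix $\beta\geq0$. Under $\avg{\cdot}_\beta$ the
empirical distribution of the eigenvalues of $N\rho_A$ converges weakly, in
probability, to $\varrho_\beta$. Moreover $\avg{U}_\beta\to u$ and
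$-N^{-2}\log Z\to f$.}

(b) \emph{For $M=N$ and each fixed $n\geq1$,}
\begin{equation}
\label{cumul}
N^{3n-2}\cum{\pi_{AB}^n}\to 2^{n+1}\frac{(3n-3)!}{(2n)!}.
\end{equation}

(c) \emph{The limits in (a) continue analytically from $(0,\beta_+)$ down
to $\beta_-$, and $\varrho_\beta$ remains a probability density. The Taylor
series of $f$ at $0$ has radius $|\beta_-|$, and the leading singular term
of $f$ at $\beta_-$ is a nonzero multiple of $(\beta-\beta_-)^{5/2}$. At
$\beta_+$ the entropy density $S=\beta u-f-1/2$ and its first derivative
are continuous, while its second derivative jumps.}

(d) \emph{If $M/N\to c\in[1,\infty)$, then for each fixed $n$ we have
$N^{3n-2}\cum{\pi_{AB}^n}\to K_n$, where $K_1=1+1/c$ and, for $n\geq2$,}
\begin{equation}
\label{unbal}
K_n=2^{n-1}(n-1)!\sum_{\substack{i,j\geq0\\ i+j=n-2}}
\frac{\binom{n-1+j}{i}\binom{n-1+i}{j}}{(i+1)(j+1)\,c^{\,n+i}} .
\end{equation}
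The cases $n\leq5$ of (d) were announced in \cite{FMPPS}.

We begin by replacing the state with a chain. One may take
$\rho_A=GG^\dagger/\Tr\,GG^\dagger$, where $G$ is an $N\times M$ matrix of
independent standard complex Gaussians. Rotate the first row of $G$ onto an
axis, then the rest of the first column, and so on. This gives the following
classical fact \cite{DE}. The spectrum of $GG^\dagger$ has the law of that
of $BB^T$, where the only nonzero entries of the $N\times N$ matrix $B$ are
$B_{kk}=\sqrt{\gamma_{2k-1}}$ and $B_{k,k+1}=\sqrt{\gamma_{2k}}$. Here
$\gamma_1,\dots,\gamma_{2N-1}$ are independent, with densities proportional
to $\gamma^{\alpha_j-1}e^{-\gamma}$, and
\begin{equation}
\alpha_{2k-1}=M-N+k,\qquad \alpha_{2k}=k .
\end{equation}
The sum $\Gamma=\sum_j\gamma_j$ has mean $NM$. The variables
$w_j=N\gamma_j/\Gamma$ are independent of $\Gamma$ and have the Dirichlet
density, proportional to $\prod_jw_j^{\alpha_j-1}$, on the simplex
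$\sum_jw_j=N$.

Put $w_0=w_{2N}=0$, and attach to each bond $j=0,\dots,2N-1$ the numbers
\begin{equation}
s_j=w_j+w_{j+1},\quad q_j=\sqrt{w_jw_{j+1}},\quad s_j\geq2q_j .
\end{equation}
We may then replace $N\rho_A$ by the symmetric tridiagonal matrix $J$ with
$J_{kk}=s_{2k-1}$ and $J_{k,k+1}=q_{2k}$. We have $\sum_js_j=2N$ and, with
$T_j=w_{j-1}+w_j+w_{j+1}$,
\begin{equation}
\label{U}
U=\frac1N\sum_jw_jT_j=\frac1{2N}\sum_j(s_j^2+2q_j^2).
\end{equation}

To prove (a), let $M=N$ and suppose first that $\beta>0$. The cost of a
bond at position $t\approx j/2N$ will be
\begin{equation}
h_t(s,q)=\beta(s^2+2q^2)+\zeta s-2t\log q ,
\end{equation}
where $0\leq t\leq1$, $0\log0=0$, and $\zeta$ is a real number to be chosen.
On the cone $s\geq2q\geq0$ this is a positive quadratic form plus a convex
function. It therefore has a unique minimizer $(s(t),q(t))$, and
\begin{equation}
\label{convex}
h_t(s,q)\geq\min h_t+\beta\big[(s-s(t))^2+2(q-q(t))^2\big].
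\end{equation}
The minimizer is the unconstrained one when that lies in the cone, and it
lies on the ray $s=2q$ otherwise. With $\sigma=\max(0,-\zeta/2\beta)$ and
$t_0=\beta\sigma^2/2$, this gives
\begin{equation}
\label{profile}
\begin{aligned}
s&=\sigma, & 2\beta q^2&=t &&\quad(t\leq t_0),\\
s&=2q\geq\sigma, & \quad6\beta q^2+\zeta q&=t &&\quad(t\geq t_0).
\end{aligned}
\end{equation}

We choose $\zeta$ so that $\int_0^1s\,dt=1$. For $\beta\geq2$ take
$\zeta=-2\beta$, so that $\sigma=1$ and $t_0=\beta/2\geq1$. For $\beta<2$
take $\zeta=1/x-6\beta x$. By (\ref{cubic}),
\begin{equation}
\label{zeta}
\zeta=\frac{4x-3}{x^2},\qquad 4\beta x+\zeta=\frac{2x-1}{x^2}>0 .
\end{equation}
Thus $2x>\sigma$ and $6\beta x^2+\zeta x=1$, which means that $t_0<1$ and
$q(1)=x$. For $t\geq t_0$ we have $\int_0^ts=8\beta q^3+\zeta q^2$, since
the two sides agree at $t_0$ and have the same derivative. At $t=1$ this is
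$x+2\beta x^3=1$, as required. Both lines of (\ref{profile}) satisfy
$2\beta(s^2+2q^2)+\zeta s=2t$, so in either phase
\begin{equation}
\label{energy}
\int_0^1(s^2+2q^2)\,dt=\frac{1-\zeta}{2\beta}=u .
\end{equation}

Next we show that the chain follows this profile. Crude estimates suffice,
because there are only $O(N)$ variables while the exponent is of order
$N^2$. The Gibbs weight is $\Phi=e^{-\beta N^2U}\prod_jw_j^{\alpha_j-1}$,
with $\alpha_j=\lceil j/2\rceil$. Put $t_j=(j-2)/2N$ for
$2\leq j\leq2N-2$, and $t_j=0$ on the other three bonds. The numbers
$\alpha_j-1-N(t_{j-1}+t_j)/2$ lie in $[0,3/4]$, except for the last one,
which is $N/2$. Since $w_j\leq N$,
\[
\prod_jw_j^{\alpha_j-1}\leq N^{2N}\prod_jq_j^{Nt_j}.
\]
Summing (\ref{convex}) over the bonds now gives, uniformly on the simplex,
\begin{equation}
\label{upper}
-N^{-2}\log\Phi\geq H+\beta D-o(1),
\end{equation}
where
\begin{align*}
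H&=\int_0^1\min h_t\,dt-\zeta=\beta u-\int_0^12t\log q(t)\,dt,\\
D&=\frac1{2N}\sum_j\big[(s_j-s(t_j))^2+2(q_j-q(t_j))^2\big].
\end{align*}

For a matching bound, let $w_\pm(t)=s/2\pm\sqrt{s^2/4-q^2}$ be the two
numbers with sum $s(t)$ and geometric mean $q(t)$. They are continuous in
$t$, and $w_\pm\geq q^2/s\geq{\rm const}\cdot t^2$ for $t>0$ by
(\ref{profile}). Consider the configurations
\[
w_j=r\,w_\pm(j/2N)+v_j,\qquad v_j\geq0,\quad\sum_jv_j=1,
\]
with the sign $(-1)^j$ and with $r$ fixed by $\sum_jw_j=N$. Then $r\to1$,
because $\int_0^1s=1$. By Riemann sums, uniformly in $v$, we have $U\to u$
and
\[
N^{-2}\sum_j(\alpha_j-1)\log w_j\geq\int_0^1t\log(w_+w_-)\,dt-o(1).
\]
Hence $-N^{-2}\log\Phi\leq H+o(1)$ on a set of volume $1/(2N-2)!$. The
whole simplex is only $N^{2N-2}$ times larger. Comparing with
(\ref{upper}), we see that $D>\epsilon$ has Gibbs probability at most
$e^{-\beta\epsilon N^2+o(N^2)}$. As $D=O(N)$ everywhere,
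\begin{equation}
\label{conc}
\avg{D}_\beta\to0 .
\end{equation}
At $\beta=0$ the variable $w_j$ has mean $\alpha_j/N$ and variance at most
$1/N$. So (\ref{conc}) holds there too, with $\zeta=1$, $\sigma=t_0=0$,
$s=2q=2t$ and $\int_0^1(s^2+2q^2)=2=u$.

The spectrum can now be read off. Let $J^*$ be obtained from $J$ by
replacing $s_j,q_j$ with $s(t_j),q(t_j)$. The Hoffman--Wielandt inequality
\cite{HW} for the ordered eigenvalues of two symmetric matrices gives
\[
\frac1N\sum_i(\lambda_i-\lambda_i^*)^2\leq\frac1N\Tr(J-J^*)^2\leq2D .
\]
It is thus enough to treat $J^*$. Its entries are bounded and, except for
the last one, vary slowly along the diagonals. Expanding the trace over
closed paths, we get
\[
\frac1N\Tr(J^*)^m\to\int_0^1\!dt\int_0^\pi\frac{d\varphi}{\pi}\,
\big(s(t)+2q(t)\cos\varphi\big)^m .
\]
The limit law is therefore a mixture of arcsine laws, as in \cite{KVA},
with density
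\begin{equation}
\label{mix}
\frac1\pi\int_0^1
\frac{\mathbf{1}_{|\lambda-s|<2q}\;dt}{\sqrt{4q^2-(\lambda-s)^2}} .
\end{equation}
On the two ranges of (\ref{profile}) we have $dt=4\beta q\,dq$ and
$dt=(12\beta q+\zeta)\,dq$, and the integrand has the respective primitives
\begin{equation}
\label{prim}
\beta\sqrt{4q^2-(\lambda-\sigma)^2},\quad
\Big(\beta\lambda+2\beta q+\frac\zeta2\Big)
\sqrt{\frac{4q-\lambda}{\lambda}} .
\end{equation}
The first vanishes at $t=0$, and they agree at $t_0$. Evaluating at $t=1$
gives $\varrho_\beta$ in both phases. The case $m=2$, together with
(\ref{energy}) and (\ref{conc}), gives $\avg{|U-u|}_\beta\to0$. Finally
$\avg{U}_\beta$ is positive and decreases with $\beta$, so by dominated
convergence
\[
-N^{-2}\log Z=\int_0^\beta\avg{U}_b\,db\to f(\beta).
\]
This proves (a).

We turn to the cumulants, and allow $M/N\to c\in[1,\infty)$. Since
\begin{equation}
\label{gen}
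\avg{U}_\beta=\sum_{n\geq1}N^{3n-2}\cum{\pi_{AB}^n}
\frac{(-\beta)^{n-1}}{(n-1)!}
\end{equation}
as a power series, we need the limit of each coefficient. For a smooth
function $F$ of $w$, integration by parts gives
$\E[(\gamma_k-\alpha_k)F]=\E[\gamma_k\,\partial F/\partial\gamma_k]$. By
the independence of $\Gamma$ and $w$, this reads
\[
\E[(Mw_k-\alpha_k)F]
=\E\Big[w_k\Big(\partial_k-\frac1N\sum_jw_j\partial_j\Big)F\Big],
\]
where $\partial_j=\partial/\partial w_j$. Take $F=g\,e^{-\beta N^2U}$, with
$g$ a monomial of total degree $d$ and of degree $d_k$ in $w_k$. From
(\ref{U}) we obtain the exact recursion
\begin{multline}
\label{rec}
\Big(\frac MN+\frac d{N^2}\Big)\avg{w_kg}_\beta
=\frac{\alpha_k+d_k}{N}\avg{g}_\beta\\
-2\beta\avg{w_k(T_k-U)g}_\beta .
\end{multline}
Its limiting form is the system
\begin{align}
cX&=t+c-1-2\beta X(X+2Y-u_c),\nonumber\\
cY&=t-2\beta Y(2X+Y-u_c),\label{XY}\\
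u_c&=\int_0^1(X^2+4XY+Y^2)\,dt .\nonumber
\end{align}
Iteration defines unique formal series $X(t),Y(t),u_c$ in $\beta$, whose
coefficients are polynomials in $t$. The first two lines are a fixed-trace
form of the planar recursions for orthogonal polynomials \cite{BIZ,DF}.
Solving integration-by-parts identities order by order is also a familiar
device \cite{GM}.

To justify the limit, put $W_k=X(k/2N)$ for odd $k$ and $W_k=Y(k/2N)$ for
even $k$. We claim two things for each $n$ and $d$. First, the coefficient
of $\beta^n$ in $\avg{g}_\beta$ is bounded, uniformly in $N$ and in the
monomial $g$ of degree $d$. Second, it differs from the coefficient of
$\beta^n$ in $g(W)$ by $o(1)$, uniformly over those $g$ whose indices all
satisfy $n<k<2N-n$.

Use induction on $n$ and, for fixed $n$, on $d$, the case $d=0$ being
trivial. Equation (\ref{rec}) expresses order $n$ of $w_kg$ through order
$n$ of $g$ and order $n-1$ of $w_kT_kg$ and $w_kUg$. Since $U$ is $1/N$
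times a sum of fewer than $6N$ monomials, boundedness follows. If $w_kg$
meets the index condition for $n$, the terms of $w_kT_kg$ meet it for
$n-1$. So do all but $O(n)$ terms of $w_kUg$, and the exceptions contribute
$O(1/N)$. We may therefore substitute $W$ for $w$ on the right of
(\ref{rec}), with error $o(1)$ at order $n$. By (\ref{XY}) the result is
$cW_kg(W)+o(1)$, which closes the induction.

Applying the claim to $U$ and to $N^{-1}\sum_jw_j=1$, we find that
$\avg{U}_\beta\to u_c$ coefficient by coefficient and that
$\int_0^1(X+Y)\,dt=1$. This last identity solves the system. With
$L=c-2\beta u_c+4\beta(X+Y)$, the first two lines of (\ref{XY}) become
\[
X(L-2\beta X)=t+c-1,\qquad Y(L-2\beta Y)=t .
\]
Differentiate in $t$, multiply by $Y$ and $X$ respectively, and add. The
result is $\partial_t(XYL)=X+Y$. Since $Y(0)=0$, it follows that $XYL=1$ at
$t=1$. Writing $x=X(1)$ and $y=Y(1)$, we get
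\begin{equation}
\label{xy}
1/x=1+2\beta y^2,\qquad 1/y=c+2\beta x^2 .
\end{equation}
Then $L(1)=1/(xy)=c+2\beta(x^2+y)$, and the definition of $L$ gives
$u_c=2x+y-x^2$. With primes denoting $d/d\beta$, (\ref{xy}) gives
$1-x=2\beta xy^2$ and $y'=-2x^2y^2-4\beta xy^2x'$. Hence
\begin{equation}
\label{uprime}
u_c(0)=1+1/c,\qquad u_c'=-2x^2y^2 .
\end{equation}

For $c=1$ symmetry and uniqueness force $x=y$. Then (\ref{xy}) is the cubic
(\ref{cubic}), $u_1$ is the Taylor series of $u$, and $u'=-2x^4$. Lagrange
inversion of $x=1+zx^3$, with $z=-2\beta$, gives
\[
[z^{n-2}]\,x^4=\frac{4\,(3n-3)!}{(n-2)!\,(2n)!},\qquad n\geq2 .
\]
Comparison with (\ref{gen}) proves (b).

The two critical points are now a matter of calculus. The ratio test
applied to (\ref{cumul}) gives the radius $2/27$. The root $x$ is analytic
for $\beta>\beta_-$. At $\beta_-$ the derivative $d\beta/dx$ has a simple
zero, so $x$ is an analytic function of $\sqrt{\beta-\beta_-}$ with a
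nonzero linear term. Integrating $f''=-2x^4$ twice produces the exponent
$5/2$, and no analytic continuation through $\beta_-$ is possible.

For $\beta_-\leq\beta<0$ the linear factor of $\varrho_\beta$ is smallest
at $\lambda=4x$, where it equals $(3-2x)/(2x^2)\geq0$. The moments of orders
$0,1,2$ remain $1,1,u$ by analyticity in $x$. At the endpoint
\[
\varrho_{\beta_-}(\lambda)=\frac{2\,(6-\lambda)^{3/2}}{27\pi\sqrt\lambda},
\qquad u=\frac94 .
\]
We also recover the saddle point equation of \cite{FMPPS} on the whole
branch (\ref{high}). By (\ref{prim}), $\varrho_\beta$ is the superposition
of the arcsine laws on $[0,4q]$, $0<q<x$, with the possibly signed weight
$(12\beta q+\zeta)\,dq$, where $\zeta=1/x-6\beta x$. These laws have
Stieltjes transforms $[z(z-4q)]^{-1/2}$. Taking real parts as
$z\to\lambda\in(0,4x)$ gives
\[
{\rm P}\!\!\int\frac{\varrho_\beta(\lambda')\,d\lambda'}{\lambda-\lambda'}
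=\int_0^{\lambda/4}\frac{(12\beta q+\zeta)\,dq}{\sqrt{\lambda(\lambda-4q)}}
=\beta\lambda+\frac\zeta2 .
\]

At negative $\beta$ these statements can only concern the continuation, as
was anticipated in a footnote of \cite{FMPPS} and discussed in
\cite{DFPPS,NMV}. Indeed, with probability $2^{1-N^2}$ the squared overlap
of $\psi$ with a fixed product vector exceeds $1/2$, and then
$\pi_{AB}\geq1/4$. Hence $N^{-2}\log Z\to+\infty$ for every $\beta<0$.

At the other critical point we use $S'=\beta u'$. Below $\beta_+$ we have
$u'=-2x^4$ and $u''=16x^7/(3-2x)$, which tend to $-1/8$ and $1/16$. Above
it we have $u'=-1/(2\beta^2)$ and $u''=1/\beta^3$, which tend to $-1/8$ and
$1/8$. With $\delta=\beta-\beta_+$ and $\theta$ the step function,
\begin{equation}
S=-\frac14-\log2-\frac\delta4+\theta(\delta)\frac{\delta^2}{16}
+O(|\delta|^3).
\end{equation}
This completes (c). For $\beta\geq0$ the entropy has its usual meaning as
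a volume. Since $U\to u$ in Gibbs probability, the states with
$|U-u|<\epsilon$ have Haar measure
$\exp\{N^2[S+\frac12+O(\epsilon)+o(1)]\}$.

For unbalanced bipartitions it remains to expand (\ref{uprime}). We use the
two-variable Lagrange formula \cite{Good}: if $p_l=z_l\phi_l(p_1,p_2)$ with
$\phi_l(0)\neq0$ for $l=1,2$, then
\[
[z_1^iz_2^j]\,F(p)=[p_1^ip_2^j]\,F\phi_1^i\phi_2^j
\det\big(\delta_{lm}-p_m\partial_{p_m}\log\phi_l\big).
\]
Setting $x=1+p_1$ and $cy=1+p_2$ puts (\ref{xy}) in this form, with
\begin{align*}
z_1&=-2\beta/c^2, & \phi_1&=(1+p_1)(1+p_2)^2,\\
z_2&=-2\beta/c, & \phi_2&=(1+p_1)^2(1+p_2).
\end{align*}
The determinant is $(1-4p_1p_2)/[(1+p_1)(1+p_2)]$. For $i+j=n-2$, the
coefficient of $z_1^iz_2^j$ in $c^2x^2y^2$ is therefore
\begin{multline*}
[p_1^ip_2^j]\,(1-4p_1p_2)(1+p_1)^{n-1+j}(1+p_2)^{n-1+i}\\
=\binom{n-1+j}{i}\binom{n-1+i}{j}\Big[1-\frac{ij}{(i+1)(j+1)}\Big].
\end{multline*}
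The last bracket equals $(n-1)/[(i+1)(j+1)]$, and (\ref{gen}) gives
(\ref{unbal}). This proves (d). In particular
\begin{gather*}
K_2=\frac2{c^2},\quad K_3=\frac{8(c+1)}{c^4},\quad
K_4=\frac{48(c^2+4c+1)}{c^6},\\
K_5=\frac{384(c^3+10c^2+10c+1)}{c^8},
\end{gather*}
which are the values of \cite{FMPPS} with $c=1+\mu$. The coefficients in
the sum (\ref{unbal}) are the Brown--Tutte numbers of rooted nonseparable
planar maps with $i+2$ vertices and $j+2$ faces \cite{BT}. For $c=1$ the
link with these maps was noticed in \cite{DFPPS}.

{\bf Conclusions.}
The formulas of \cite{FMPPS} follow from two facts about a chain of
Dirichlet variables, the one-bond inequality (\ref{convex}) and the
recursion (\ref{rec}). For a balanced bipartition at $\beta>0$, the first
produces the equilibrium spectrum and also proves that it dominates, so
that nothing has to be guessed or selected. The second controls the
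finite-$N$ cumulants themselves, and it treats balanced and unbalanced
bipartitions together. Of the interpretation of $\beta_-$ by random
surfaces we have proved the exponent $5/2$; we make no claim about a
double-scaling limit.

The chain also shows why the spectrum changes shape. Where the two means
coincide, $s=2q$, the local band $[s-2q,s+2q]$ touches the origin. Where
they differ, the chain alternates between two values and the band detaches,
much as for the period-two recurrence coefficients of the double-well
matrix model \cite{BI}. The alternating region $t<t_0$ appears at
$\beta=8/27$, and the transition occurs when it reaches the far end of the
chain, at $\beta=2$.

\begin{thebibliography}{99}

\bibitem{FMPPS}
P. Facchi, U. Marzolino, G. Parisi, S. Pascazio and A. Scardicchio,
Phys. Rev. Lett. \textbf{101}, 050502 (2008) [arXiv:0712.0015].

\bibitem{DFPPS}
A. De Pasquale, P. Facchi, G. Parisi, S. Pascazio and A. Scardicchio,
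Phys. Rev. A \textbf{81}, 052324 (2010) [arXiv:0911.3888].

\bibitem{NMV}
C. Nadal, S. N. Majumdar and M. Vergassola,
Phys. Rev. Lett. \textbf{104}, 110501 (2010); arXiv:1006.4091.

\bibitem{CFV}
F. D. Cunden, P. Facchi and P. Vivo, ``A shortcut through the Coulomb gas
method for spectral linear statistics on random matrices,''
arXiv:1510.05438.

\bibitem{CFFP}
F. D. Cunden, P. Facchi, G. Florio and S. Pascazio,
``Typical entanglement,'' arXiv:1303.4209.

\bibitem{KRV}
M. Krishnapur, B. Rider and B. Vir\'ag,
Comm. Pure Appl. Math. \textbf{69}, 145 (2016).

\bibitem{RW}
B. Rider and P. Waters, ``Universality of the stochastic Bessel
operator,'' arXiv:1610.01637.

\bibitem{DE}
I. Dumitriu and A. Edelman, J. Math. Phys. \textbf{43}, 5830 (2002).
For real matrices see J. W. Silverstein, Ann. Probab. \textbf{13}, 1364
(1985).

\bibitem{HW}
A. J. Hoffman and H. W. Wielandt, Duke Math. J. \textbf{20}, 37 (1953).

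\bibitem{KVA}
A. B. J. Kuijlaars and W. Van Assche,
J. Approx. Theory \textbf{99}, 167 (1999).

\bibitem{BIZ}
D. Bessis, C. Itzykson and J.-B. Zuber,
Adv. Appl. Math. \textbf{1}, 109 (1980).

\bibitem{DF}
P. Di Francesco, ``Rectangular matrix models and combinatorics of colored
graphs,'' arXiv:cond-mat/0208037.

\bibitem{GM}
A. Guionnet and E. Maurel-Segala, ALEA \textbf{1}, 241 (2006).

\bibitem{Good}
I. J. Good, Proc. Cambridge Philos. Soc. \textbf{56}, 367 (1960).

\bibitem{BT}
W. G. Brown and W. T. Tutte, Canad. J. Math. \textbf{16}, 572 (1964).

\bibitem{BI}
P. Bleher and A. Its, Ann. of Math. \textbf{150}, 185 (1999).

\end{thebibliography}
\end{document}
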